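# The Trial Step of SCALCG on Quadratics: Fibonacci Error Growth and Sharp Evaluation Counts for Narrow Wolfe Windows

Claude

*Autonomous unpublished manuscript*

SCALCG begins each line search with a step as long as the previous one. We determine how much this rule can save on model classes of convex quadratics, assuming that a rejected trial is replaced by the exact minimizer along the line. We first show that its best case is unstable. Suppose that the linear conjugate gradient method takes $L+1$ steps of equal length, the last $L$ at angles of at least $45^\circ$ to the negative gradient. Then SCALCG amplifies an infinitesimal error in the first of them by at least $F_{L+1}/\kappa^5$, where $F_j$ are the Fibonacci numbers and $\kappa$ is the condition number. The base of this exponential is sharp. We then count evaluations under the strong Wolfe conditions with a small constant $\tau$, on problems whose conjugate gradient coefficients vary slowly and whose steps are nearly orthogonal to the gradient. Except for a thin explicit set of $\tau$, exactly every third trial is rejected during the $\tau^{-1/6}$ iterations that follow the first rejection of a reused length. For every small $\tau$ this gives a quadratic in $n=\lfloor\tau^{-1/6}\rfloor$ variables on which a complete run costs $4n/3+O(\log n)$ evaluations. The Oren–Spedicato scaling costs $3n/2+O(\log n)$. Twice that scaling costs $n+o(n)$, and no gradient span method can use fewer than $n$.

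Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Conjugate gradient method, memoryless BFGS, initial step length, scaling, lower bounds

## 1. INTRODUCTION

Andrei's SCALCG [1] solves the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

using the memoryless BFGS directions of Shanno [15] with a spectral or an anticipative scaling. Its first trial step has the length of the previous step. Andrei attributes this rule to Shanno and Phua [16], and Birgin and Martínez [3] also use it. Much of the reported advantage of SCALCG over CONMIN comes from cheap line searches. On the two quadratic applications in [1, Tables 12, 13, 18], SCALCG spends between 1.28 and 1.35 evaluations per iteration, while CONMIN spends slightly more than 2. We ask whether this figure approaches 1 when the exact step lengths hardly change, and whether another scaling does better.

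The same tables raise a question of stability. The two scalings of SCALCG coincide on a quadratic, yet they are reported to need 217 and 255 iterations on one torsion problem.

Earlier theory treats other quantities. The convergence proof of SCALCG was corrected by Babaie-Kafaki [2]. Lenard [10] gave conditions on line search errors that preserve linear convergence. Crowder and Wolfe [4] and Powell [14] studied exact searches after a wrong initial direction, and Fasano [7] studied the propagation of conjugacy errors. Das Gupta et al. [5] bound worst-case rates under exact searches. Fridovich-Keil and Recht [8] bound the cost of a single Wolfe search in terms of its trial step. In our setting the trial rule itself produces the errors, and they feed back into later trials. We know of no earlier result that determines the resulting frequency of rejections.

Section 2 derives the error recurrence, and Section 3 states the algorithm. Section 4 proves the instability theorem, which holds for all Wolfe constants with $\sigma_1<1/2$, and the counting theorem, which needs a small $\sigma_2$ and a restricted class of quadratics. Section 5 gives examples and comparisons. The experiments of [1] use $\sigma_2=0.9$ and only one of the two restart tests. They lie outside our hypotheses, so we do not claim to have proved why their ratios are close to $4/3$.

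## 2. THE METHOD

Throughout, $f$ is a quadratic with positive definite Hessian $A$ of condition number $\kappa$, and $\|v\|_A^2=v^TAv$. Put $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=As_k$. The step $s_k$ is a positive multiple of $d_k$, where $d_0=-g_0$ and

$$d_{k+1}=-\theta_{k+1}z_{k+1}+\left(\theta_{k+1}\frac{y_k^Tz_{k+1}}{y_k^Ts_k}-\rho_k\right)s_k, \tag{2}$$

$$z_{k+1}=g_{k+1}-\rho_ky_k,\qquad \rho_k=\frac{g_{k+1}^Ts_k}{y_k^Ts_k}. \tag{3}$$

This is a rearrangement of direction (15) of [1]. The vector $z_{k+1}$ is the gradient at the exact line minimizer, as in the gradient prediction of Dixon [6]. We have

$$z_{k+1}^Ts_k=0,\qquad y_k^Td_{k+1}=-\rho_k\,y_k^Ts_k. \tag{4}$$

We index the scalings by $m\in[0,2]$:

$$\theta_{k+1}=\frac{s_k^Ts_k}{y_k^Ts_k}\quad(m=0),\qquad \theta_{k+1}=\frac2m\,\frac{y_k^Ts_k}{y_k^Ty_k}\quad(0<m\le2). \tag{5}$$

Both scalings of SCALCG reduce to $m=0$ on quadratics. The case $m=2$ is the Oren–Spedicato scaling [13], which is used in CONMIN.

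The *error* of step $k$ is $\varepsilon_k=-g_{k+1}^Td_k/g_k^Td_k$, and we set $\varepsilon_{-1}=0$. Thus $s_k$ is $1+\varepsilon_k$ times the exact step along $d_k$, and $\rho_k=\varepsilon_k/(1+\varepsilon_k)$. We write $\tilde\varepsilon_{k+1}$ for the error of the trial step of length $\|s_k\|$ along $d_{k+1}$.

If all errors vanish, we obtain the linear conjugate gradient method (CG) [9]. We mark its quantities by hats and assume that $\hat g_0,\dots,\hat g_N\neq0$. Let

$$\gamma_k=\|\hat g_k\|^2,\qquad E_k=\|\hat s_k\|_A^2,\qquad \ell_k=\|\hat s_k\|,\qquad \delta_k=\ell_{k-1}/\ell_k-1,$$

and let $c_k$ be the cosine of the angle between $\hat s_k$ and $-\hat g_k$. Note that $\delta_k$ is the trial error when all earlier steps are exact. With $\hat\alpha_k=E_k/\gamma_k$ and $\hat b_k=E_k/E_{k-1}$,

$$\hat s_k=-\hat\alpha_k\hat g_k+\hat b_k\hat s_{k-1},\qquad c_k^2=\frac{\hat\alpha_k^2\gamma_k}{\ell_k^2},\qquad 1-c_k^2=\frac{\hat b_k^2\ell_{k-1}^2}{\ell_k^2}. \tag{6}$$

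Let $\mathcal K_k$ be the span of $\hat s_0,\dots,\hat s_{k-1}$, and let $[v]_j$ be the coefficient of $\hat s_j$ in $v$, with $[v]_{-1}=0$. The CG gradients are orthogonal and $A\hat s_j=\hat g_{j+1}-\hat g_j$. Hence, for $v\in\mathcal K_{k+1}$,

$$\begin{gathered}\hat g_{k+1}^Tv=0,\qquad \hat g_k^Tv=-E_k[v]_k,\qquad \hat g_{k+1}^TAv=\gamma_{k+1}[v]_k,\\ (A\hat s_k)^TAv=(\gamma_k+\gamma_{k+1})[v]_k-\gamma_k[v]_{k-1}.\end{gathered} \tag{7}$$

For arbitrary errors, $X_k=x_k-\hat x_k$ lies in $\mathcal K_k$. Put

$$h_k=\|s_k\|/\ell_k-1,\qquad D_k=\max_{j\le k}\left(\|X_{j+1}\|_A+|h_j|\right),\qquad m_k=\hat\alpha_k/\hat\theta_k,$$

$$\omega_k=\left(1+\frac{m_{k+1}}{\hat b_{k+1}}\right)\varepsilon_k+(1-m_k)\frac{\gamma_k}{\gamma_{k+1}}\,\varepsilon_{k-1}. \tag{8}$$

The symbol $\doteq$ denotes equality up to $O(D_k^2)$.

**Lemma 1.** *Let $0\le k<N$ and let $D_k$ be sufficiently small. The exact step along $d_{k+1}$ is $s^*=-az_{k+1}+bs_k$, where*

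$$a\doteq\hat\alpha_{k+1},\qquad b\doteq\hat b_{k+1}(1-\omega_k). \tag{9}$$

*Moreover,*

$$\|s^*\|/\ell_{k+1}\doteq1+(1-c_{k+1}^2)(h_k-\omega_k), \tag{10}$$

$$1+\tilde\varepsilon_{k+1}\doteq(1+\delta_{k+1})\left(1+c_{k+1}^2h_k+(1-c_{k+1}^2)\omega_k\right), \tag{11}$$

$$-g_k^Ts_k\doteq E_k(1+\varepsilon_k),\qquad -g_{k+1}^Ts^*\doteq E_{k+1}. \tag{12}$$

*The constants depend only on positive lower and upper bounds for $E_0,\dots,E_N,\gamma_1,\dots,\gamma_N$, and on upper bounds for $\gamma_0$, $1/\hat\theta_j$, $\delta_j$ and $\|Av\|_A/\|v\|_A$ on $\mathcal K_N$.*

**Proof:** Let $j\le k+1$ and $v\in\mathcal K_{j+1}$, with $\|v-\hat s_j\|_A=O(D_k)$. By conjugacy and (7),

$$-g_j^Tv=E_j[v]_j-X_j^TA(v-\hat s_j)\doteq E_j[v]_j,\qquad v^TAv\doteq E_j[v]_j^2. \tag{13}$$

So the step $v$ from $x_j$ has error $[v]_j-1+O(D_k^2)$. This applies to $v=s_j$ for $j\le k$, because $s_j-\hat s_j=X_{j+1}-X_j$. Thus $[s_j]_j\doteq1+\varepsilon_j$, $\varepsilon_j=O(D_k)$ and $\rho_j\doteq\varepsilon_j$. By (5), also $1/\theta_{j+1}=1/\hat\theta_{j+1}+O(D_k)$.

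Write $z_{j+1}=\hat g_{j+1}+AZ_{j+1}$, where $Z_{j+1}=X_{j+1}-\rho_js_j\in\mathcal K_{j+1}$ has $A$-norm $O(D_k)$. For $k\ge1$ let $s_k=(a'/\theta_k)d_k$. Multiplying by $\hat g_k^T$ gives $E_k[s_k]_k=a'\gamma_k(1+[Z_k]_{k-1})$, so $a'=\hat\alpha_k+O(D_k)$. By (4),

$$E_{k-1}[s_k]_{k-1}\doteq s_{k-1}^TAs_k\doteq-m_k\varepsilon_{k-1}E_{k-1}.$$

Since $[X_{k+1}]_k=[s_k]_k-1$ and $[X_{k+1}]_{k-1}=[s_{k-1}]_{k-1}-1+[s_k]_{k-1}$, we get

$$[Z_{k+1}]_k\doteq0,\qquad [Z_{k+1}]_{k-1}\doteq(1-m_k)\varepsilon_{k-1}. \tag{14}$$

These relations also hold for $k=0$, where the second reads $0=0$. Now (7) and (13) give

$$\|z_{k+1}\|^2\doteq\gamma_{k+1},\qquad y_k^Ts_k\doteq E_k(1+2\varepsilon_k),$$

$$y_k^Tz_{k+1}\doteq\gamma_{k+1}(1+\varepsilon_k)-\gamma_k(1-m_k)\varepsilon_{k-1}.$$

Therefore $v=(\hat\alpha_{k+1}/\theta_{k+1})d_{k+1}$ equals $-\hat\alpha_{k+1}z_{k+1}+b's_k$, with $b'\doteq\hat b_{k+1}(1-\omega_k)$. We have $\|v-\hat s_{k+1}\|_A=O(D_k)$ and $[v]_{k+1}=1+[Z_{k+1}]_k\doteq1$. By (13), $s^*=(1+O(D_k^2))v$. This proves (9) and (12).

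Finally, $\|s^*\|^2=a^2\|z_{k+1}\|^2+b^2\|s_k\|^2$ by (4). Together with (6) this gives (10). Formula (11) follows from $1+\tilde\varepsilon_{k+1}=\|s_k\|/\|s^*\|$. ■

## 3. THE ALGORITHM

On a quadratic, the Wolfe conditions with constants $0<\sigma_1\le\sigma_2<1$ say that the error lies in the *window* $[-\sigma_2,\,1-2\sigma_1]$. We assume $\sigma_1<1/2$, so that $0$ is an interior point. The strong Wolfe conditions with $\sigma_2=\tau\le1/3$ give the window $[-\tau,\tau]$.

*Step 1. Start.* Set $k=0$ and $d_0=-g_0$, and let the trial length be 1.

*Step 2. Line search.* Evaluate $f$ and its gradient at the trial point. Accept this point if its error lies in the window. Otherwise reject it, interpolate to the exact line minimizer, and evaluate there.

*Step 3. Direction.* Obtain $d_{k+1}$ from (2), (3) and (5).

*Step 4. Next trial.* Let the trial length be $\|s_k\|$, increase $k$, and return to Step 2. ■

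The number of evaluations after the one at $x_0$ is the number of iterations plus the number of rejections.

For $m=0$ this is the algorithm of [1, Section 3], with the line search of Step 2, as long as every iteration is a restart. The angle test (21) of [1] orders a restart whenever

$$s_k^Tg_{k+1}>-10^{-3}\|s_k\|\,\|g_{k+1}\|. \tag{15}$$

We shall check that (15) holds throughout the runs considered below.

## 4. STABILITY ANALYSIS FOR QUADRATIC FUNCTIONS

Let $F_0=0$, $F_1=1$, $F_{j+1}=F_j+F_{j-1}$, and $\varphi=(1+\sqrt5)/2$. We begin with the best case for the trial rule, in which the CG steps have equal lengths.

**Theorem 1.** *Let $m=0$ and $N=r+L$, with $L\ge1$. Suppose that $\ell_r=\dots=\ell_N$ and that $c_k^2\le1/2$ for $r<k\le N$. Let the steps before $r$ be exact, let step $r$ have error $\xi$, and continue by the algorithm with any of the above windows. For small $\xi$ the next $L$ trials are accepted, and*

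$$\frac{d\varepsilon_N}{d\xi}\Big|_{\xi=0}\ \ge\ \frac{F_{L+1}}{\kappa^5}. \tag{16}$$

**Proof:** For $\xi=0$ the run is CG and these $L$ trials are exact. For small $\xi$ they are therefore accepted, (15) holds, and the run depends smoothly on $\xi$. Also $h_k=\xi$ for $k\ge r$.

For $r<k\le N$, equality of the lengths and (6) give

$$\hat b_k^2=1-c_k^2,\qquad m_k=\frac{\hat\alpha_kE_{k-1}}{\ell_{k-1}^2}=\frac{c_k^2}{\hat b_k},\qquad \frac{c_k^2}{c_{k-1}^2}=\hat b_k^2\,\frac{\gamma_{k-1}}{\gamma_k}.$$

Differentiating (11) at $\xi=0$, we obtain $\varepsilon'_{r-1}=0$, $\varepsilon'_r=1$ and

$$\varepsilon'_{k+1}=\varepsilon'_k+B_k\varepsilon'_{k-1}+c_{k+1}^2,\qquad B_k=(1-m_k)\frac{c_{k+1}^2}{c_k^2}. \tag{17}$$

The numbers $E_k/\ell_k^2$ are Rayleigh quotients of $A$, and $\hat\alpha_k\ge1/\|A\|$. Hence

$$c_k^2=\frac{\hat\alpha_kE_k}{\ell_k^2}\ge\frac1\kappa,\qquad \prod_{k=r+1}^N(1-c_k^2)=\frac{E_N^2}{E_r^2}\ge\frac1{\kappa^2}. \tag{18}$$

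The angle assumption gives $1-m_k\ge1-\sqrt2c_k^2\ge(1-c_k^2)^2$ for $r<k\le N$. In particular $B_k>0$ for $r<k<N$.

Dropping the last term of (17) and expanding gives $\varepsilon'_N\ge\sum_I\prod_{j\in I}B_{r+j}$. Here $I$ runs over the $F_{L+1}$ subsets of $\{1,\dots,L-1\}$ without two consecutive elements. The fraction of these subsets that contain $j$ is $p_j=F_jF_{L-j}/F_{L+1}$, and $p_0=p_L=0$. By the arithmetic–geometric mean inequality and (18),

$$\varepsilon'_N\ge F_{L+1}\prod_{j=1}^{L-1}B_{r+j}^{\,p_j}\ge F_{L+1}\,\kappa^{-4}\prod_{j=1}^L\left(c_{r+j}^2\right)^{p_{j-1}-p_j}.$$

D'Ocagne's identity gives $|p_{j-1}-p_j|=F_{|L-2j+1|}/F_{L+1}$. The exponents in the last product sum to zero, and their absolute values sum to at most $2F_L/F_{L+1}\le2$. So the positive exponents sum to at most 1, and the product is at least $1/\kappa$. ■

The estimates (18) do not use the angle assumption. They show that it can fail at no more than $2\log_2\kappa$ indices in any stretch of equal steps.

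To count rejections we must follow errors of finite size. We do this for problems on which every trial would be nearly exact if the earlier steps were exact.

**Definition.** A quadratic with a starting point is *$(\delta,N)$-regular*, where $1\le N\le\delta^{-1/7}$, if $\delta_1,\dots,\delta_N$ have the same sign and

$$\delta\le|\delta_k|\le10\delta,\qquad c_k^2\le10\delta,\qquad |\hat b_k-1|\le10\delta\qquad(1\le k\le N),$$

$$|\gamma_k/\gamma_{k-1}-1|\le10\delta\qquad(2\le k\le N).$$

For the rest of this section the problem is $(\delta,N)$-regular, $\delta$ is below a small absolute constant, and the first step is exact. Implied constants are absolute unless stated otherwise. Rescaling $f$ and $x$, which does not affect the subsequent errors, we arrange that $E_1=\gamma_1=1$. Put

$$W_k=\sum_{j\le k}(k-j+1)|\varepsilon_j|,\qquad S_k=\sum_{j\le k}(k-j+1)^3|\varepsilon_j|.$$

**Lemma 2.** *If $k\le N$ and $S_k$ is below a small absolute constant, then $D_k=O(W_k)$. If also $k<N$, then (15) holds and*

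$$\tilde\varepsilon_{k+1}=(1+m)\varepsilon_k+(1-m)\varepsilon_{k-1}+\delta_{k+1}+O(W_k^2+\delta W_k). \tag{19}$$

**Proof:** The numbers $E_j$ for $j\ge0$, and $\gamma_j,\hat\alpha_j$ for $j\ge1$, equal $1+O(N\delta)$. By (6), $\ell_j^{-2}=O(\delta)$ and $\gamma_0=E_0^2/\ell_0^2=O(\delta)$.

Use the $A$-orthonormal basis $\hat s_j/\sqrt{E_j}$ of $\mathcal K_{N+1}$. In this basis let $T$ be the tridiagonal matrix with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. Then $0\preceq T\preceq4I$, and the relations $A\hat s_j=\hat g_{j+1}-\hat g_j$ give

$$\|(A-T)v\|_A=O(N\delta)\|v\|_A\qquad(v\in\mathcal K_N).$$

If $m=0$, then $m_j=\hat\alpha_jE_{j-1}/\ell_{j-1}^2=O(\delta)$. If $m>0$, then $m_j=\frac m2\hat b_j(1+\gamma_{j-1}/\gamma_j)$. This is bounded for $j=1$ and equals $m+O(\delta)$ for $j\ge2$. Thus the constants of Lemma 1 are absolute. Since $\varepsilon_0=0$,

$$\omega_j=(1+m)\varepsilon_j+(1-m)\varepsilon_{j-1}+O\big(\delta(|\varepsilon_j|+|\varepsilon_{j-1}|)\big). \tag{20}$$

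We prove $D_k\le C_1W_k$ by induction, starting from $D_0=0$. For $j<k$, Lemma 1 gives $s_{j+1}=(1+\varepsilon_{j+1})(-az_{j+1}+bs_j)$, where $z_{j+1}=\hat g_{j+1}+AX_{j+1}-\rho_jAs_j$. Subtracting the recurrence (6) yields

$$X_{j+2}-(2I-T)X_{j+1}+X_j=R_j,$$

$$\|R_j\|_A=O\big(|\varepsilon_{j+1}|+|\varepsilon_j|+|\varepsilon_{j-1}|+D_j^2+N\delta D_j\big).$$

By (10), $|h_{j+1}-h_j|$ satisfies the same bound.

Since $X_0=X_1=0$, we have $X_{i+1}=\sum_{j<i}U_{i-1-j}(I-T/2)R_j$. Here $U_l$ is the Chebyshev polynomial of the second kind, and $|U_l|\le l+1$ on $[-1,1]$. The sequence $W_j$ is nondecreasing, and $\sum_{j<k}(k-j)W_j\le S_k$. Consequently

$$D_k\le C\left(1+C_1^2S_k+C_1N^3\delta\right)W_k$$

with an absolute $C$. As $N^3\delta\le\delta^{4/7}$, the induction closes with $C_1=2C$ when $S_k$ and $\delta$ are small.

Now (11) and (20) give (19). Finally $s_k^Tg_{k+1}=O(|\varepsilon_k|)$, $\|g_{k+1}\|\ge1/2$ and $1/\|s_k\|=O(\sqrt\delta)$, which gives (15). ■

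For $m=0$, (19) is a perturbed Fibonacci recurrence. In general its characteristic roots are

$$\lambda=\tfrac12\left(1+m+\sqrt{(m-1)^2+4}\right)\in[\varphi,\varphi^2],\qquad \lambda'=\frac{m-1}{\lambda},\qquad |\lambda'|<\tfrac23 .$$

Define

$$P=\frac{\lambda}{\lambda-\lambda'}\sum_{j=1}^N\lambda^{-j}\delta_j. \tag{21}$$

The ratio $|P|/\delta$ lies between two positive absolute constants.

**Lemma 3.** *There is an absolute $\nu>0$ with the following property. If $1\le k\le N$, $\delta\lambda^k\le\nu$, and the trials $1,\dots,k-1$ are accepted, then*

$$\tilde\varepsilon_k=P\lambda^k+O(\delta+\delta^2\lambda^{2k}). \tag{22}$$

**Proof:** We use only (19), whose form is unchanged when all signs are reversed. So assume $\delta_j>0$. Write $\varepsilon_k$ for $\tilde\varepsilon_k$, and put $u_j=\varepsilon_j-\lambda'\varepsilon_{j-1}$ and $v_j=\varepsilon_j-\lambda\varepsilon_{j-1}$. Then $u_0=v_0=0$ and $u_1=v_1=\delta_1$.

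We claim that $\delta\le u_j\le40\delta\lambda^j$ and $u_j\ge\frac32u_{j-1}$ for $1\le j\le k$. Suppose that this holds up to some $j<k$. Then $|\varepsilon_i|\le2u_i$ for $i\le j$, so $W_j\le S_j=O(u_j)$. Lemma 2 gives

$$u_{j+1}=(\lambda+O(u_j))u_j+\delta_{j+1},\qquad v_{j+1}=\lambda'v_j+\delta_{j+1}+O(u_j^2).$$

Since $\sum_{i\le j}u_i\le3u_j$, iterating the first relation gives

$$u_{j+1}=(1+O(u_j))\sum_{i=1}^{j+1}\lambda^{j+1-i}\delta_i .$$

For small $\nu$ these relations prove the claim at $j+1$. They also give $v_k=O(\delta+\delta^2\lambda^{2k})$. Now (22) follows from $(\lambda-\lambda')\varepsilon_k=\lambda u_k-\lambda'v_k$. ■

Call $\tau$ *exceptional* if $\big|\tau-|P|\lambda^k\big|\le\tau^{8/7}$ for some integer $k$. For small $t$, the exceptional values fill a fraction $O(t^{1/7})$ of the interval $[t,2t]$.

**Theorem 2.** *There is an absolute $\tau_0>0$ such that the following holds. Let the window be $[-\tau,\tau]$ with $\tau\le\tau_0$. Let the problem be $(\delta,N)$-regular with $\delta\le\tau^2$ and $|P|\lambda^N\ge2\tau$, and let the first step be exact. Then the first rejection after step 0 occurs at an index*

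$$k_0=\log_\lambda(\tau/\delta)+O(1),\qquad k_0\le N.$$

*In the range $k_0\le k\le\min\{N,\,k_0+\tau^{-1/6}\}$ the rejections are as follows.*

*(a) If $m=0$ and $\tau$ is not exceptional, trial $k$ is rejected if and only if $k\equiv k_0\pmod3$.*

*(b) If $m=2$ and $\tau$ is not exceptional, trial $k$ is rejected if and only if $k\equiv k_0\pmod2$.*

*(c) If $m=1$, any two rejections are at least $\frac13\log_2(1/\tau)-O(1)$ iterations apart.*

*(d) If $0<m<2$, $m\ne1$, and $\tau$ is small in terms of $m$, then any $J$ consecutive iterations contain a rejection, where $J$ depends only on $m$.*

**Proof:** As before, assume $\delta_j>0$. Up to and including the first rejection, Lemma 3 gives $\tilde\varepsilon_k=P\lambda^k+O(\tau^2)$ as long as $P\lambda^k\le6\tau$. A rejection therefore occurs no later than the first index with $P\lambda^k\ge2\tau$, and none occurs while $P\lambda^k\le\tau/2$. This locates $k_0$ and shows that

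$$\tau/\lambda-O(\tau^2)\le\varepsilon_{k_0-1}\le\tau. \tag{23}$$

If $\tau$ is not exceptional, the upper bound improves to $\tau-\frac12\tau^{8/7}$.

For $j<k_0$ we have $|\varepsilon_j|=O(\tau\lambda^{j-k_0})$, and all later errors are at most $\tau$ in modulus. Thus $S_k=O(\tau^{1/3})$ and $W_k=O(\tau^{2/3})$ throughout the stated range, whatever the pattern of rejections. Lemma 2 gives

$$\tilde\varepsilon_{k+1}=(1+m)\varepsilon_k+(1-m)\varepsilon_{k-1}+O(\tau^{4/3}). \tag{24}$$

After a rejection at $k$ we have $(\varepsilon_{k-1},\varepsilon_k)=(w,0)$ for some $w$.

(a) Suppose that $0.6\tau\le w\le\tau-\frac14\tau^{8/7}$. Up to $O(\tau^{4/3})$, the next trial errors are $w$, $w$ and $2w$. The first two trials are accepted and the third is rejected. The new value of $w$ differs from the old one by $O(\tau^{4/3})$. Over the whole range these changes add up to $O(\tau^{7/6})=o(\tau^{8/7})$. By the improved form of (23), and since $1/\varphi>0.61$, the assumed bounds on $w$ hold throughout.

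(b) Suppose that $0.37\tau\le|w|\le\tau-\frac14\tau^{8/7}$. Up to $O(\tau^{4/3})$, the next trial errors are $-w$ and $-3w$. The first trial is accepted and the second is rejected. Since $1/\varphi^2>0.38$, the bounds on $|w|$ persist as in (a).

(c) Here (24) reads $\tilde\varepsilon_{k+1}=2\varepsilon_k+O(\tau^{4/3})$. Up to the next rejection, the $j$th trial after a rejection has error $O(2^j\tau^{4/3})$. This proves the claim.

(d) Let $G_0=0$, $G_1=1$ and $G_{j+1}=(1+m)G_j+(1-m)G_{j-1}$. Since $G_{j+1}-G_j=m(G_j-G_{j-1})+G_{j-1}$, this sequence is nondecreasing and unbounded. Also $G_j\le4G_{j-1}$ for $j\ge2$. Choose $J$ with $|1-m|G_J\ge6$.

Suppose that $|w|\ge\tau/5$, which holds at $k_0$ by (23). Up to the next rejection, the trial errors are $(1-m)G_jw+O_m(\tau^{4/3})$ for $j\le J$. The first trial is accepted because $|1-m|<1$. Some trial with $j\le J$ is rejected, and the error preceding it has modulus at least $\tau/4-O_m(\tau^{4/3})\ge\tau/5$. The argument therefore repeats. ■

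Thus $m=1$ is the only member of the family (5) for which the frequency of rejections tends to zero with $\tau$. The reason is visible in (14): for $m_k=1$, each step cancels the error of its predecessor to first order.

The instability can also be removed by changing the trial rule. A standard alternative [12, Section 3.5] chooses the trial step $s$ along $d_{k+1}$ so that

$$g_{k+1}^Ts=g_k^Ts_k. \tag{25}$$

**Proposition 1.** *Let the problem be $(\delta,N)$-regular with $\delta\le\tau^2$ and $\tau$ sufficiently small. Let the first step be exact and the window be $[-\tau,\tau]$. If (25) replaces the rule of Step 4, then the trials $1,\dots,N$ have errors $O(\delta^{6/7})$ and are all accepted, for every $m\in[0,2]$.*

**Proof:** The bound $D_k=O(W_k)$ of Lemma 2 and inequality (15) do not depend on how the errors arise. By (12), the next trial has error $\varepsilon_k+O(\delta+W_k^2)$. Suppose that $|\varepsilon_j|\le Cj\delta$ for $j\le k$. Then $S_k\le CN^5\delta\le C\delta^{2/7}$, and $W_k^2\le C^2N^6\delta^2\le\delta$ for small $\delta$. For a large absolute $C$ the bound therefore extends to $k+1$. Finally, $CN\delta\le C\delta^{6/7}<\tau$. ■

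## 5. EXAMPLES AND COMPARISONS

Two of our examples use the classical fact that the CG coefficients can be prescribed [9]. Superscripts denote coordinates, and $e_j$ are the unit vectors. Given positive $E_j$ and $\gamma_j$, let

$$f(x)=\frac12\sum_{j=0}^{n-1}\frac1{E_j}\left(\sqrt{\gamma_j}\,x^{j}-\sqrt{\gamma_{j+1}}\,x^{j+1}-E_j\right)^2,\qquad x^n=0. \tag{26}$$

Consider the point at which the first $k$ squares vanish and $x^j=0$ for $j\ge k$. Its gradient is $-\sqrt{\gamma_k}\,e_k$, so it is the $k$th CG iterate from the origin. Hence $\hat s_k=E_k\sum_{j\le k}e_j/\sqrt{\gamma_j}$, the parameters have their earlier meaning, and

$$\ell_k^2=E_k^2\sum_{j\le k}1/\gamma_j. \tag{27}$$

### 5.1. Sharpness of the golden ratio

Take $E_k=1/(k+1)$ and $\gamma_k=1/(2k+1)$. Then $\ell_k=1$ for all $k$. Every trial of SCALCG is exact, and the minimizer is reached with $n$ evaluations. In particular, no lower bound above one evaluation per iteration holds for all quadratics.

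Here $c_k^2=(2k+1)/(k+1)^2$, so Theorem 1 applies with $r=2$ and $L=n-3$. We have $\operatorname{tr}A\le2n$ and $\operatorname{tr}A^{-1}=\sum_k\ell_k^2/E_k\le n^2$, whence $\kappa\le2n^3$. Since $0<B_k\le1$ for $k\ge3$, (17) also gives $\varepsilon'_N\le F_{L+3}-1$. The amplification is therefore $\varphi^{\,n+O(\log n)}$, and the base in (16) cannot be increased.

### 5.2. The one-dimensional torsion problem

Consider

$$f(x)=\frac12\sum_{i=0}^{2p}(x^{i+1}-x^i)^2-\sum_{i=1}^{2p}x^i,\qquad x^0=x^{2p+1}=0,$$

started at the origin. The step $\hat s_k$ has the entry $p-k$ in positions $k+1,\dots,2p-k$ and zeros elsewhere. Indeed, after $k\ge1$ such steps the gradient equals $p-k$ in positions $k$ and $2p+1-k$, equals $-1$ between them, and vanishes elsewhere. It is thus orthogonal to all earlier steps and lies in the span of $\hat s_{k-1}$ and $\hat s_k$. For $1\le k<p$,

$$E_k=2(p-k)^2,\quad \ell_k^2=2(p-k)^3,\quad \gamma_k=2(p-k)(p-k+1),\quad c_k^2=\frac1{p-k+1},$$

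and the first two formulas also hold for $k=0$.

For large $p$ the problem is $(1/p,\lfloor p^{1/7}\rfloor)$-regular. The trial of length 1 is far too short, so the first step is exact. Theorem 2 applies to every sufficiently small fixed $\tau$ and all $p\ge\tau^{-2}$. Consecutive CG lengths agree here to relative accuracy $O(1/p)$, yet SCALCG starts rejecting after $\log_\varphi(\tau p)+O(1)$ iterations.

The growth of the errors does not need a narrow window. With the constants $\sigma_1=10^{-4}$ and $\sigma_2=0.9$ of [1], the run agrees with the run for $\tau=\tau_0$ before $k_0$. By (23), for large $p$ it accepts a step with error at least $\tau_0/2$ within $\log_\varphi p+O(1)$ iterations. With rule (25) the errors remain $O(p^{-6/7})$ for $\lfloor p^{1/7}\rfloor$ iterations.

### 5.3. Comparison: SCALCG versus other scalings over a complete run

Take $E_j=1$, $\gamma_0=\eta^2$, and $\gamma_j=1$ for $j\ge1$ in (26). This is a tridiagonal function of the type used by Nesterov [11, Section 2.1.2], with one variable rescaled. A *gradient span method* is one that evaluates only at points of $x_0$ plus the span of the earlier gradients.

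**Theorem 3.** *For every sufficiently small $\tau$ there is an $\eta$ such that the following holds for this function, with $n=\lfloor\tau^{-1/6}\rfloor$, $x_0=0$ and window $[-\tau,\tau]$. Each of the first four methods in Table 1 needs exactly $n$ iterations to reach $f<1/2$, and then $f(x_n)=O(n^{-8})$, the minimum being 0. The numbers of evaluations are as shown.*

**Table 1.** Evaluations after the one at $x_0$ needed to reach $f<1/2$.

| Method | Evaluations |
|---|---|
| Oren–Spedicato scaling ($m=2$) | $3n/2+O(\log n)$ |
| SCALCG, spectral or anticipative ($m=0$) | $4n/3+O(\log n)$ |
| Twice the Oren–Spedicato scaling ($m=1$) | $n+O(n/\log n)$ |
| SCALCG with trial rule (25) | $n+1$ |
| Any gradient span method | at least $n$ |

**Proof:** Choose $\eta^2\in[\tau^2,\varphi\tau^2]$ so that $2\sqrt5\,\tau/\eta^2=\varphi^{i+1/2}$ for an integer $i$. By (27), $\ell_k^2=\eta^{-2}+k$. For $k\ge1$ we thus have $c_k^2\le\eta^2$ and $\delta_k=-\frac12\eta^2(1+O(n\eta^2))$. The problem is $(\eta^2/3,\,n-1)$-regular, and $|P|\lambda^{n-1}\ge2\tau$ for small $\tau$. Trial 0 has error $\eta-1$ and is rejected, so the first step is exact.

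For $m=0$ and $m=2$ we have $\lambda-\lambda'=\sqrt5$, and both $\lambda$ and $\lambda/(\lambda-1)$ are powers of $\varphi$. By (21), uniformly in $k$,

$$|P|\lambda^k=(1+o(1))\,\frac{\eta^2\varphi^j}{2\sqrt5}=(1+o(1))\,\tau\varphi^{\,j-i-1/2}$$

for an integer $j$. Hence $\tau$ is not exceptional.

Theorem 2 gives $k_0=O(\log n)$, and its range contains all remaining steps up to $n-1$. Parts (a)–(c) and Proposition 1 give the stated counts for $n$ iterations. By conjugacy,

$$f(x_k)=\tfrac12(n-k)+\tfrac12\|X_k\|_A^2 .$$

This is at least $1/2$ for $k<n$. For $k=n$ it is $O(W_{n-1}^2)=O(\tau^{4/3})=O(n^{-8})$ by Lemma 2.

The last row is the standard argument of [11]. The $j$th evaluation point after $x_0$ lies in $\mathcal K_j$, where $f\ge(n-j)/2$. ■

For $m=0$, every rejected trial in this example is too short. The count $4n/3+O(\log n)$ therefore also holds under the weak Wolfe conditions (17)–(18) of [1], with $\sigma_2=\tau$.

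## 6. CONCLUSION

Reusing the step length feeds each line search error back into the following trials. On regular quadratics the errors of SCALCG grow by the golden ratio per iteration. With a narrow, nonexceptional Wolfe window $\tau$, one trial in three is then rejected for up to $\tau^{-1/6}$ iterations, however small the drift of the exact step lengths may be.

In this regime Andrei's scaling is better than the Oren–Spedicato scaling, with $4/3$ evaluations per iteration against $3/2$. On the problems of Theorem 3 its cost can be reduced asymptotically by a quarter, by changing either the scaling or the trial rule, and no gradient span method can reduce it further.

We have not determined the frequency of rejections for wide windows, for longer runs, or for runs that use the double update of [1].

## REFERENCES

1. ANDREI, N. "*SCALCG: A nonlinear scaled conjugate gradient algorithm for unconstrained optimization*", Research Institute for Informatics, Bucharest, June 2005.
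2. BABAIE-KAFAKI, S. "*A note on the global convergence theorem of the scaled conjugate gradient algorithms proposed by Andrei*", Comput. Optim. Appl., 52, pp. 409-414, 2012.
3. BIRGIN, E., and MARTÍNEZ, J.M. "*A spectral conjugate gradient method for unconstrained optimization*", Appl. Math. Optim., 43, pp. 117-128, 2001.
4. CROWDER, H.P., and WOLFE, P. "*Linear convergence of the conjugate gradient method*", IBM J. Res. Develop., 16, pp. 431-433, 1972.
5. DAS GUPTA, S., FREUND, R.M., SUN, X.A., and TAYLOR, A. "*Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*", arXiv:2301.01530, 2023.
6. DIXON, L.C.W. "*Conjugate gradient algorithms: quadratic termination without linear searches*", J. Inst. Math. Appl., 15, pp. 9-18, 1975.
7. FASANO, G. "*A framework of conjugate direction methods for symmetric linear systems in optimization*", arXiv:1408.6043, 2014.
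8. FRIDOVICH-KEIL, S., and RECHT, B. "*Approximately exact line search*", arXiv:2011.04721, 2020.
9. HESTENES, M.R., and STIEFEL, E. "*Methods of conjugate gradients for solving linear systems*", J. Res. Nat. Bur. Standards, 49, pp. 409-436, 1952.
10. LENARD, M.L. "*Practical convergence conditions for unconstrained optimization*", Math. Programming, 4, pp. 309-323, 1973.
11. NESTEROV, Y. "*Introductory Lectures on Convex Optimization*", Kluwer, Boston, 2004.
12. NOCEDAL, J., and WRIGHT, S.J. "*Numerical Optimization*", 2nd ed., Springer, New York, 2006.
13. OREN, S.S., and SPEDICATO, E. "*Optimal conditioning of self-scaling variable metric algorithms*", Math. Programming, 10, pp. 70-90, 1976.
14. POWELL, M.J.D. "*Some convergence properties of the conjugate gradient method*", Math. Programming, 11, pp. 42-49, 1976.
15. SHANNO, D.F. "*Conjugate gradient methods with inexact searches*", Math. Oper. Res., 3, pp. 244-256, 1978.
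16. SHANNO, D.F., and PHUA, K.H. "*Algorithm 500: Minimization of unconstrained multivariate functions*", ACM Trans. Math. Software, 2, pp. 87-94, 1976.

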